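# On the signal strength needed for sign recovery by the thresholded LASSO and thresholded basis pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the regression model $Y=X\beta^*+\varepsilon$ with $n<p$, Tardivel and Bogdan proved that the thresholded LASSO and thresholded basis pursuit recover the sign of a diverging signal exactly when this signal is identifiable with respect to the $l^1$ norm. Their theorem specifies neither the size of the signal nor the threshold. We determine both, up to a constant, when $p$ is proportional to $n$. The design is an *arbitrary* matrix with bounded columns plus a Gaussian perturbation of any fixed relative size, however small. No incoherence or eigenvalue condition is imposed. Our main theorem can be summarized as follows:

**Up to an arbitrarily small loss in the sparsity ratio, the signs are recovered all the way to the identifiability curve of $X$ once the nonzero components of $\beta^*$ exceed $C\sigma\sqrt{\log p}$. This holds simultaneously for basis pursuit and for all tuning parameters up to a fixed multiple of $\sigma$.**

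No estimator improves on the order $\sigma\sqrt{\log p}$. Without the perturbation, or for a worst-case identifiable sign vector, a signal of order $\sigma\sqrt n$ may be needed. Finally, the threshold can be computed from the data.

**Keywords:** Basis pursuit, Identifiability condition, LASSO, Sign estimation, Smoothed analysis, Sup-norm error.

## 1 Introduction

We observe
$$Y=X\beta^*+\varepsilon,\tag{1}$$
where $X=(X_1|\dots|X_p)$ has $n<p$ rows and $\varepsilon\sim\mathcal N(0,\sigma^2Id_n)$. The target is $\mathrm{sign}(\beta^*)\in\{-1,0,1\}^p$. The LASSO and its constrained version are
$$\hat\beta(\lambda):=\operatorname*{argmin}_\beta\ \tfrac12\|Y-X\beta\|_2^2+\lambda\|\beta\|_1,\qquad \hat\beta_R:=\operatorname*{argmin}_{\|Y-X\beta\|_2^2\le R}\|\beta\|_1.\tag{2}$$
The basis pursuit estimator is $\hat\beta(0):=\hat\beta_0$. Thresholding at level $\tau$ sets to zero the components whose absolute value is at most $\tau$.

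Without thresholding, sign recovery requires the irrepresentable condition [20]. With thresholding, the relevant condition is the following weaker one.

**Definition 1 (Identifiability [17])** *A vector $\beta$ is identifiable if it is the only minimizer of $\|\gamma\|_1$ subject to $X\gamma=X\beta$.*

This property depends only on $\mathrm{sign}(\beta)$. For a fixed $X$ in general position, Tardivel and Bogdan [17] showed that it is necessary and sufficient for the thresholded estimators to recover the sign of a large enough multiple of $\beta$. Graczyk et al. [8] extended this to polyhedral penalties, again for a large enough signal.

The quantitative results we know of are of three kinds.

- For fixed designs, thresholding based on an $l^2$ bound [10] loses a factor $\sqrt k$, where $k$ is the sparsity. The order $\sigma\sqrt{\log p}$ is reached by Lounici [9] under coherence of order $1/k$. Candès and Plan [4] reach it for random supports and signs, under coherence of order $1/\log p$ and for $k$ at most of order $n/\log p$.
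- For i.i.d. Gaussian entries, Saligrama and Zhao [14] reach this order for a sufficiently small linear sparsity, by thresholded basis pursuit followed by least squares on fresh observations. For Gaussian rows with a well-conditioned covariance $\Gamma$ and small $k\log(p/k)/n$, Bellec and Zhang [3] give a sup-norm bound proportional to the largest $l^1$ norm of a column of $\Gamma^{-1}$.
- For centered, well-conditioned Gaussian designs, the LASSO is understood up to the phase transition of basis pursuit [11, 5, 2]. These works describe the $l^2$ error and typical coordinates, which leaves room for $o(p)$ wrong signs. Chen et al. [6] recently located the noiseless transition for a large class of incoherent deterministic matrices.

We obtain exact sign recovery at the optimal order of signal strength, up to the identifiability curve, for designs with an arbitrary mean and arbitrarily large leading eigenvalues. General position is replaced by a quantitative version of it, the smoothed model of Spielman and Teng [15].

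### 1.1 Organization of the article

Section 2 states the main result, Theorem 1. In Section 3, Theorem 2 shows that its rate is optimal and that its two sources of randomness are needed. In Section 4, Theorem 3 provides a data-driven threshold. The proofs are in the appendix.

### 1.2 Notations and assumption

We fix $\alpha\in(0,1/2]$, $\delta\in(0,1]$ and $\Lambda\ge1$.

**Assumption 1** *We have $(1+\alpha)n\le p\le n/\alpha$ and*
$$X=M+\rho G,\qquad \rho:=\delta/\sqrt n.$$
*Here $M$ is any deterministic matrix with $\max_i\|M_i\|_2\le1$. The matrix $G$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $\varepsilon$.*

Almost surely, $X$ is in general position and any $n$ of its columns are linearly independent. Hence, for all $Y$ and all $\lambda\ge0$, the estimator $\hat\beta(\lambda)$ is unique and has at most $n$ nonzero components [19, 17]. We use the following notations.

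- The positive constants $c,C,c_0,C_0,\dots$ depend only on $\alpha,\delta,\Lambda$, and never on $M$. The values of $c,C$ may change from line to line. All statements assume $n\ge n_0(\alpha,\delta,\Lambda)$.
- We set $d:=\lceil\alpha n\rceil$.
- $\|\cdot\|$ is the Euclidean or operator norm, $\overline I$ is the complement of $I$, and $X_I,\beta_I$ are restrictions to $I$.
- $U_k$ is uniform among the sign vectors with $k$ nonzero components, and is independent of $(G,\varepsilon)$.

## 2 Below the identifiability curve, a signal of order $\sigma\sqrt{\log p}$ is enough

### 2.1 Identifiability and recovery curves

The identifiability curve of [17] is
$$p^X_{\rm Idtf}(k):=\mathbb P(U_k\text{ is identifiable}\mid X).$$
It vanishes for $n<k\le p$, and we extend it by $0$ for $k>p$.

For a sign vector $s$, let $\mathcal R(s,\tau)$ be the event that
$$\|\hat\beta(\lambda)-\beta^*\|_\infty\le\tau\tag{3}$$
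for *every* $\lambda\in[0,\Lambda\sigma]$ and *every* $\beta^*$ with sign $s$ whose nonzero components exceed $2\tau$ in absolute value. On this event, thresholding at level $\tau$ returns exactly the sign vector $s$. We define the recovery curve by
$$p^X_{\rm Rec}(k,\tau):=\mathbb P(\mathcal R(U_k,\tau)\mid X).$$

**Theorem 1** *Under Assumption 1, there is a constant $C_0$ such that, for $\tau:=C_0\sigma\sqrt{\log p}$, the design $X$ satisfies with probability at least $1-1/n$*
$$\forall k\in\{0,\dots,p\},\qquad p^X_{\rm Idtf}(k+d)-\frac1n\ \le\ p^X_{\rm Rec}(k,\tau)\ \le\ p^X_{\rm Idtf}(k).$$
*This remains true if (3) is also required of all the estimators $\hat\beta_R$ with $0\le R\le cn\sigma^2$.*

The theorem of [17] identifies the probability of sign recovery with the identifiability curve in the limit of an infinite signal. Theorem 1 shows that this limit is already reached at $2C_0\sigma\sqrt{\log p}$, up to a shift of $\lceil\alpha n\rceil$ in the sparsity, where $\alpha$ is as small as we wish.

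The nonzero components of $\beta^*$ need not have comparable magnitudes. Since the result is simultaneous in $\lambda$, it also covers any data-dependent choice of $\lambda$ in $[0,\Lambda\sigma]$, such as cross-validation.

### 2.2 Examples

The matrix $M$ may be a partial Fourier matrix, a normalized data matrix, or a matrix with repeated columns. Whatever $M$, Lemma 1 below shows that with high probability the identifiability curve equals $1$ on an initial range of linear length. This range depends only on $\delta$ and $p/n$, so Theorem 1 is never vacuous for small $\alpha$.

Suppose now that the rows of $X$ are i.i.d. $\mathcal N(0,\Gamma/n)$ with $\Gamma_{ii}\le1$ and $\Gamma\succeq\delta^2Id$. We may write $X=M+\rho G$, where $M$ is independent of $G$ and has rows $\mathcal N(0,(\Gamma-\delta^2Id)/n)$. The columns of $M$ have norm at most $1$ with probability at least $1-e^{-cn}$, and Theorem 1 then applies conditionally on $M$.

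The constant involves neither $\|\Gamma\|$ nor the $l^1$ norms of the columns of $\Gamma^{-1}$. Both Gaussian designs simulated in [17] are covered, including the strongly correlated one.

## 3 The rate is optimal and both sources of randomness are needed

**Theorem 2** *In the last two statements, $p=2n$ and $k=\lfloor c_*n\rfloor$, where $c_*>0$ is a small absolute constant.*

**Rate:** *Under Assumption 1, $X$ has the following property with probability at least $1-e^{-cn}$. If $1\le k\le n$ and $\beta^*=tU_k$ with $0<t\le c\sigma\sqrt{\log p}$, then every sign estimator fails with probability at least $1/2$.*

**Perturbation:** *There is a deterministic $X$ in general position, with columns of norm at most $1$, for which all vectors with at most $2k$ nonzero components are identifiable. Yet, if $\beta^*=tU_k$ with $0<t\le c\sigma\sqrt n$, every sign estimator fails with probability at least $c$.*

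**Random signs:** *For $\delta=1$, there are a matrix $M$ as in Assumption 1 and a sign vector $s$ with $k$ nonzero components such that, for each $\lambda\in[0,\Lambda\sigma]$, the following holds with probability at least $1-e^{-c\sqrt n}$. All vectors with at most $2k$ nonzero components are identifiable, but no thresholding of $\hat\beta(\lambda)$ recovers the sign of $\beta^*=ts$ for any $0<t\le c\sigma\sqrt n$.*

Thus general position and identifiability, which are the hypotheses of [17], cannot by themselves guarantee recovery below the order $\sigma\sqrt n$.

## 4 Selection of the threshold

Knowing $C_0$ is unnecessary. Following Pokarowski and Mielniczuk [12], we apply an information criterion to nested models. Let $T(t):=\{i:|\hat\beta_i(\lambda)|>t\}$ and let $P_T$ be the orthogonal projection onto the span of $X_T$. Let $\hat\tau(\lambda)$ be any minimizer over $t\ge0$ of
$$\|Y-P_{T(t)}Y\|^2+12\,\sigma^2\,|T(t)|\log p.\tag{4}$$

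**Theorem 3** *Take $C_0$ large enough in Theorem 1. With probability at least $1-2/n$, the design $X$ has the following property for all $k$. With conditional probability at least $p^X_{\rm Idtf}(k+d)-2/n$, thresholding $\hat\beta(\lambda)$ at $\hat\tau(\lambda)$ recovers $\mathrm{sign}(\beta^*)$ for all $\lambda\in[0,\Lambda\sigma]$ and all $\beta^*$ with sign $U_k$ whose nonzero components exceed $2C_0\sigma\sqrt{\log p}$ in absolute value.*

## 5 Conclusion

For any design with bounded columns and a small Gaussian component, the identifiability curve governs sign recovery at the smallest possible order of signal strength. The constant $C_0$ given by our proof is not sharp, and it grows very quickly as $\alpha$ or $\delta$ decreases. We do not treat the regime $p/n\to\infty$, nor signs with an asymmetric distribution.

## 6 Appendix

### 6.1 Main ideas for the proofs of theorems

**Theorem 1:** The proof has three parts.

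1. Identifiability at sparsity $k+d$ gives a margin at sparsity $k$, and hence an $l^2$ bound on the error (Lemmas 1–3). Lemma 1 adapts the standard net argument for compressible vectors [13]. Two coupled sparsity levels are also used in [6], in the noiseless case.
2. Up to a polynomial factor, the law of the error is dominated by the laws of strongly convex problems with design $M$ and a random linear term (Lemma 4). These are auxiliary problems of Gordon's type [16, 18]. We compare densities rather than optimal values, by the Kac–Rice method [1], which lets us control a single coordinate.
3. Only the auxiliary problems with curvature bounded below matter (Lemma 5). The ridge comparison in the last step of that lemma is the one used in [2]. In these problems the random linear term smooths the signs, and the error becomes an odd Lipschitz function of a Gaussian vector (Lemma 6). The Lipschitz transport is a special case of a result of Zimmermann [21], and a smoothing of the signs also appears in [6].

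**Theorems 2 and 3:** These follow from Fano's inequality, two explicit designs, and the usual analysis of an information criterion.

### 6.2 Proofs

By scaling we take $\sigma=1$. For every $\lambda\ge0$, a vector $\hat\beta$ equals $\hat\beta(\lambda)$ if and only if there is $u\in\mathbb R^n$ with
$$X'u\in\partial\|\cdot\|_1(\hat\beta),\qquad X\hat\beta+\lambda u=Y.\tag{5}$$
For a sign vector $s$ with support $\mathcal A$, put
$$J_s(h):=s'h+\|h_{\overline{\mathcal A}}\|_1.$$
This is the directional derivative of the $l^1$ norm at any vector with sign $s$. It is $\sqrt p$-Lipschitz, and $s$ is identifiable if and only if $J_s>0$ on $\ker(X)\setminus\{0\}$.

We use Gaussian concentration in the following form [7]: a $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2)}$.

#### From identifiability to an $l^2$ bound

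**Lemma 1** *There are a constant $\kappa>0$ and an event $\Omega_0$ of probability at least $1-e^{-cn}$ on which:*

*(a) $\|\varepsilon\|\le2\sqrt n$ and $\rho\|G\|\le C$. In particular, $\|X\|\le n$.*

*(b) $\|X'u\|\ge\kappa\|u\|$ for all $u$, and $\|Xz\|\ge\kappa\|z\|$ for all $z$ with at most $n-d$ nonzero components.*

*(c) If $|\mathcal A|\le n-d$ and $Xz=\rho z_0\varepsilon$ with $z_0\in\mathbb R$, then $\|z_{\overline{\mathcal A}}\|_1\ge\kappa\sqrt n\,\|(z,z_0)\|$.*

**Proof:** Part (a) is standard. For the other parts, let $Z=H+\rho\tilde G$ be a $q_1\times q_2$ matrix, where $n\le q_1,q_2\le p+1$, the matrix $H$ is deterministic with $\|H\|_F^2\le p$, and $\tilde G$ is standard Gaussian. Let $m\le\min(q_2,q_1-\alpha n/2)$. We claim that for a small constant $\kappa$, with probability at least $1-2e^{-n}$, we have $\|Zx\|\ge\kappa$ for every unit vector $x$ within distance $\kappa$ of an $m$-sparse vector.

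At most $\alpha n/4$ singular values of $H$ exceed $2/\alpha$. Projecting out the corresponding left singular vectors gives a matrix $Z_1$ with $q\ge q_1-\alpha n/4$ rows and $\|Z_1x\|\le\|Zx\|$. With probability at least $1-e^{-n}$, we have $\|Z_1\|\le C$.

The $m$-sparse vectors of norm at most $2$ have a $\kappa$-net of size at most $2^{p+1}(5/\kappa)^m$. If the claim fails, some net point $y$ has $\|y\|\ge1/2$ and $\|Z_1y\|\le C\kappa$. The vector $Z_1y$ is Gaussian with covariance $\rho^2\|y\|^2Id_q$, so bounding its density gives $\mathbb P(\|Z_1y\|\le C\kappa)\le(C\kappa)^q$. The union bound is at most $C^n\kappa^{\alpha n/4}$, with $C$ independent of $\kappa$. This is below $e^{-n}$ for small $\kappa$, which proves the claim.

Apply the claim to $Z=X'$ with $m=n$, and to $Z=(X\,|-\rho\varepsilon)$ with $m=\lfloor n-\alpha n/2\rfloor$. This gives (b).

For (c), let $(z,z_0)$ be a unit vector in the kernel of the second matrix. Remove $z_0$, $z_{\mathcal A}$ and the $\ell:=m-|\mathcal A|-1\ge\alpha n/4$ largest components of $z_{\overline{\mathcal A}}$. What remains has norm at least $\kappa$ by the claim, and at most $\|z_{\overline{\mathcal A}}\|_1/\sqrt\ell$. Decreasing $\kappa$ gives (c). □

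Put $N(z):=\|(z,1/\rho)\|\ge\max(\|z\|,\sqrt n)$ and $c_0:=\alpha^2\kappa/4$. Let $\Omega(s)$ be the event that $\Omega_0$ holds and that
$$Xz=\varepsilon\ \Rightarrow\ J_s(z)\ge c_0\sqrt n\,N(z).\tag{6}$$

**Lemma 2** *Let $k\le n-d$ and $s=U_k$. Obtain $s^+$ from $s$ by placing independent uniform signs on a uniform $d$-subset $T$ of $\overline{\mathcal A}$. Then $s^+$ has the law of $U_{k+d}$, and*
$$\mathbb P\big(s^+\text{ is identifiable and }\Omega(s)\text{ fails}\big)\le e^{-cn}.$$

**Proof:** Fix $(G,\varepsilon,s)$ such that $\Omega_0$ holds and some $z$ violates (6). We have
$$J_s(z)-J_{s^+}(z)=\sum_{i\notin\mathcal A}\mathbf 1_{i\in T}\,(|z_i|-s_i^+z_i).$$
Suppose first that $T$ contains each index independently with probability $d/(p-k)\ge\alpha^2$. The terms are then independent and lie in $[0,2|z_i|]$. By Lemma 1(c), their sum has mean at least $4c_0\sqrt nN(z)$. By Hoeffding's inequality, the sum is below $2c_0\sqrt nN(z)$ with probability at most $e^{-2c_0^2n}$.

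Conditioning on $|T|=d$, which is the most likely size, multiplies this bound by at most $p+1$. So, outside an event of probability $e^{-cn}$, the failure of (6) on $\Omega_0$ implies
$$\inf\{J_{s^+}(z):Xz=\varepsilon\}\le-c_0n.\tag{7}$$

If $s^+$ is identifiable, (5) provides a vector $u^+$, depending only on $(X,s^+)$, with $X'u^+\in\partial\|\cdot\|_1(s^+)$. Then $J_{s^+}(z)\ge(X'u^+)'z=\varepsilon'u^+$ whenever $Xz=\varepsilon$. When $X$ satisfies Lemma 1(b), we have $\|u^+\|\le\sqrt p/\kappa$. Since $\varepsilon$ is independent of $(X,s^+)$, inequality (7) then has conditional probability at most $e^{-cn}$. □

Let $h(\lambda):=\hat\beta(\lambda)-ns$ be the error for the reference signal $\beta^*=ns$, and let $u(\lambda)$ be a corresponding vector in (5).

**Lemma 3** *On $\Omega(s)$, for all $\lambda\in[0,\Lambda]$, the vectors $h=h(\lambda)$ and $u=u(\lambda)$ satisfy $\|h\|\le C\sqrt n$, $c\sqrt n\le\|u\|\le C\sqrt n$ and*
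$$X'u\in\partial J_s(h),\qquad Xh+\lambda u=\varepsilon.\tag{8}$$
*Moreover, $\hat\beta(\lambda)=\beta^*+h(\lambda)$ for every $\beta^*$ with sign $s$ and $\min_{i\in\mathcal A}|\beta_i^*|>\|h(\lambda)\|_\infty$.*

**Proof:** Lemma 1(b) gives $\|u\|\le\sqrt p/\kappa$. By convexity and (5),
$$J_s(h)\le\|ns+h\|_1-\|ns\|_1\le u'Xh=u'\varepsilon-\lambda\|u\|^2\le2\sqrt n\|u\|.$$
The vector $z:=h+\lambda X'(XX')^{-1}u$ satisfies $Xz=\varepsilon$ and $\|z-h\|\le\Lambda\|u\|/\kappa$. Hence (6) gives $N(z)\le C\|u\|$, which proves the bounds.

If $\min_{\mathcal A}|\beta^*_i|>\|h\|_\infty$, then $\partial\|\cdot\|_1(\beta^*+h)=\partial J_s(h)$. For $\beta^*=ns$ this gives (8). For any other such $\beta^*$, it shows that $\beta^*+h$ satisfies (5). □

#### Comparison with strongly convex problems

Fix $s$ with $|\mathcal A|\le n-d$, and fix $\lambda\in[0,\Lambda]$. Given positive parameters $\pi=(a,b,\mu,\nu)$, let $\xi\sim\mathcal N(0,a^2Id_p)$ and $\eta\sim\mathcal N(0,b^2Id_n)$ be independent under $\mathbb P_\pi$. Let $(h,u)$ be the unique saddle point of
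$$\mathcal L(h,u):=J_s(h)+\frac\mu2\|h\|^2-\xi'h+u'(\eta-Mh)-\frac{\lambda+\nu}2\|u\|^2.$$
It is characterized by
$$v\in\partial J_s(h),\qquad v+\mu h-M'u=\xi,\qquad Mh+(\lambda+\nu)u=\eta.\tag{9}$$
For two values of $(\xi,\eta)$, the differences between the solutions satisfy $\Delta v_i\Delta h_i\ge0$ for each $i$, and
$$\Delta v'\Delta h+\mu\|\Delta h\|^2+(\lambda+\nu)\|\Delta u\|^2=\Delta\xi'\Delta h+\Delta\eta'\Delta u.\tag{10}$$
In particular, $(\xi,\eta)\mapsto(h,u)$ is Lipschitz with constant $1/\min(\mu,\nu)$. This map vanishes at $(s,0)$.

For a constant $L\ge1$, put $\Pi:=[1/L,L]^2\times(0,L]^2$ and $\Pi_n:=\Pi\cap(n^{-1}\mathbb Z)^4$. Let $\mathcal C$ be the event
$$\|h\|,\|u\|,\|\xi\|,\|\eta\|\le L\sqrt n,\qquad \xi'h\le Ln(\nu+n^{-1/4}),\qquad \eta'u\le Ln(\mu+n^{-1/4}).$$
In the original problem, let $\omega(\lambda)$ be the smallest singular value of $X_S$, where $S$ is the support of $ns+h(\lambda)$. We set $\omega(\lambda)=1$ if $S$ is empty.

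**Lemma 4** *There is a constant $L$ such that, for every open set $E\subset\mathbb R^p$,*
$$\mathbb E\big[\omega(\lambda)^{-2}\,\mathbf 1_{\Omega(s)}\,\mathbf 1_{h(\lambda)\in E}\big]\le n^C\Big(e^{-c\sqrt n}+\sum_{\pi\in\Pi_n}\mathbb P_\pi(\mathcal C,\ h\in E)\Big).$$

**Proof:** *Step 1: one linear system for each pattern.* Fix a sign vector $\hat s$ that agrees with $s$ on $\mathcal A$ and whose support $S$ has size $m\le n$. For $\theta=(h_S,v_{\overline S},u)\in\mathbb R^{p+n}$, put $h_{\overline S}=0$, $v_S=\hat s_S$ and
$$F(\theta):=(v-X'u,\ Xh+\lambda u-\varepsilon),\qquad\xi_0:=v-M'u,\qquad\eta_0:=Mh+\lambda u.$$
The map $F$ is affine. Its linear part $B$ satisfies $|\det B|=\lambda^{n-m}\det(X_S'X_S)$, with the convention $0^0=1$.

Let $\mathcal O$ be the deterministic bounded open set of all $\theta$ such that:

- $\hat s_ih_i>0$ on $S\setminus\mathcal A$, $|v_i|<1$ on $\overline S$, and $h\in E$;
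- $\|u\|>c\sqrt n$ and $\|h\|,\|u\|,\|\xi_0\|,\|\eta_0\|<C\sqrt n$.

Suppose that $\Omega(s)$ holds, that $h(\lambda)\in E$ and that $\mathrm{sign}(ns+h(\lambda))=\hat s$. We check that, almost surely, $B$ is invertible and $F$ vanishes at a point of $\mathcal O$.

Invertibility is clear for $\lambda>0$. For $\lambda=0$ we have $m=n$, because almost surely $\varepsilon$ is not spanned by fewer than $n$ columns of $X$. The zero of $F$ is given by (8). At this zero, $\xi_0=\rho G'u$ and $\eta_0=\varepsilon-\rho Gh$, so the norm bounds follow from Lemmas 1 and 3. Finally, the $u$-component of the zero is a function of $(X_S,\varepsilon)$. Hence $|X_i'u|\ne1$ almost surely for $i\notin S$.

*Step 2: a Kac–Rice bound.* Let $\varsigma_1\ge\varsigma_2\ge\dots$ denote singular values. Put $W:=\varsigma_m(X_S)^{-2}\mathbf 1_{\|X\|\le n}$, where the first factor is $1$ if $m=0$. Let $\varphi_r$ be the density of $\mathcal N(0,r^2Id)$ in the appropriate dimension.

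If $B$ is invertible and $0\in F(\mathcal O)$, then $\int_{\mathcal O}\varphi_r(F(\theta))|\det B|\,d\theta\to1$ as $r\to0$. By Fatou's lemma, the contribution $I(\hat s)$ of this pattern to the expectation in the lemma satisfies
$$I(\hat s)\le\liminf_{r\to0}\int_{\mathcal O}\mathbb E\big[W|\det B|\,\varphi_r(F(\theta))\big]\,d\theta.$$

Fix $\theta\in\mathcal O$. Let $Z$ be $X_S$ multiplied on the left by the projection onto $u^\perp$ and on the right by the projection onto $h_S^\perp$. The Gaussian matrix $Z$ is uncorrelated with $(G'u,Gh,\varepsilon)$, so it is independent of $F(\theta)$. Since $X_S-Z$ has rank at most $2$, we have $\varsigma_{i+2}(X_S)\le\varsigma_i(Z)\le\varsigma_i(X_S)$. Therefore, with empty products equal to $1$,
$$W|\det B|\le n^4\lambda^{n-m}\prod_{i\le m-3}\varsigma_i(Z)^2,$$
and
$$\mathbb E\prod_{i\le m-3}\varsigma_i(Z)^2\le\sum_{T\subset S,\ |T|=(m-3)_+}\mathbb E\det(X_T'X_T)\le n^3\rho^{-6}\,\mathbb E\det(X_S'X_S).$$
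For the last inequality, note that adding a column multiplies a Gram determinant by the squared distance from that column to the span of the previous ones. This squared distance has conditional mean at least $\rho^2$.

Put $a^2:=\rho^2\|u\|^2$ and $b^2:=1+\rho^2\|h\|^2$. Both lie in $[c,C]$. The vector $F(\theta)$ is Gaussian with mean $(\xi_0,\eta_0)$ and covariance
$$\Sigma=\begin{pmatrix}a^2Id_p&-\rho^2hu'\\-\rho^2uh'&b^2Id_n\end{pmatrix}.$$
The eigenvalues of $\Sigma$ are $a^2$, $b^2$ and those of a $2\times2$ block with trace $a^2+b^2$ and determinant $a^2$. Hence $\det\Sigma=a^{2p}b^{2n-2}$ and $\|\Sigma^{-1}\|\le C$. Let $f(\theta)$ be the density of $F(\theta)$ at $0$. Dominated convergence gives
$$I(\hat s)\le n^C\,\lambda^{n-m}\,\mathbb E\det(X_S'X_S)\int_{\mathcal O}f(\theta)\,d\theta.\tag{11}$$

*Step 3: the determinant.* Let $e_r$ be the sum of the squared $r\times r$ minors of $M_S$, with $e_0=1$. Distinct minors of $G$ are orthogonal in $L^2$, and a minor of size $j$ has second moment $j!$. Expanding each term of the Cauchy–Binet formula therefore gives
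$$\mathbb E\det(X_S'X_S)=\sum_{j=0}^me_{m-j}\binom{n-m+j}{j}\,j!\,\rho^{2j}.$$
On the other hand, for fixed $\mu,\nu>0$, the affine map $\theta\mapsto(\xi_0+\mu h,\ \eta_0+\nu u)$ has Jacobian
$$D(\mu,\nu):=\det\begin{pmatrix}\mu Id_m&-M_S'\\M_S&(\lambda+\nu)Id_n\end{pmatrix}=\sum_{j=0}^me_{m-j}\,\mu^j(\lambda+\nu)^{n-m+j}.$$
The $j$-th term is at least $e_{m-j}\binom{n-m+j}{j}(\mu\nu)^j\lambda^{n-m}$. Stirling's bound gives $j!\le e\sqrt{j+1}\,(j+1)^je^{-(j+1)}$. Thus, for any positive numbers $\mu_j,\nu_j$ with $\mu_j\nu_j=\rho^2(j+1)$,
$$\lambda^{n-m}\,\mathbb E\det(X_S'X_S)\le C\sqrt n\sum_{j=0}^me^{-\mu_j\nu_j/\rho^2}D(\mu_j,\nu_j).\tag{12}$$

*Step 4: the exponent.* Let $(x,y):=\Sigma^{-1}(\xi_0,\eta_0)$, $\mu_*:=\rho^2u'y$ and $\nu_*:=\rho^2h'x$. Then $|\mu_*|,|\nu_*|\le C$ and
$$f(\theta)=\frac{b\,e^{-Q/2}}{(2\pi)^{(n+p)/2}a^pb^n},\qquad Q:=a^2\|x\|^2+b^2\|y\|^2-\frac{2\mu_*\nu_*}{\rho^2}.$$
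For $\zeta\in\mathbb R$, put
$$\mu=\mu_*+\zeta a^2,\qquad\nu=\nu_*+\zeta b^2,\qquad\xi=\xi_0+\mu h,\qquad\eta=\eta_0+\nu u.$$
The definition of $(x,y)$ gives $\xi=a^2(x+\zeta h)$ and $\eta=b^2(y+\zeta u)$. Using $\rho^2\|h\|^2=b^2-1$ and $\rho^2\|u\|^2=a^2$, we obtain
$$\rho^2\xi'h=a^2(\nu-\zeta),\qquad\rho^2\eta'u=b^2\mu,\tag{13}$$
and
$$\frac{\|\xi\|^2}{a^2}+\frac{\|\eta\|^2}{b^2}=Q+\frac{2\mu\nu}{\rho^2}-\zeta^2\|u\|^2.$$
The last identity means that
$$f(\theta)\,e^{-\mu\nu/\rho^2}=b\,e^{-\zeta^2\|u\|^2/2}\,\varphi_a(\xi)\,\varphi_b(\eta).\tag{14}$$

For each $j\le m$, exactly one value $\zeta_j$ gives $\mu_j,\nu_j>0$ and $\mu_j\nu_j=\rho^2(j+1)$. We use these values, which depend on $\theta$, in (12). Since $\mu_j\nu_j\le2$ and $|\mu_j/a^2-\nu_j/b^2|\le C$, we have $\mu_j,\nu_j\le C$.

*Step 5: freezing the parameters.* For a fixed $\pi=(a,b,\mu,\nu)$, define
$$g_\pi(\theta):=\varphi_a(\xi_0+\mu h)\,\varphi_b(\eta_0+\nu u)\,D(\mu,\nu).$$
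Round $(a,b,\mu_j,\nu_j)$ upwards to multiples of $1/n$. For $L$ large, the result $\pi$ lies in $\Pi_n$. The rounding can only increase $D$. It changes the two Gaussian densities by bounded factors, because their logarithms have derivatives $O(n)$ in the parameters.

If $|\zeta_j|>n^{-1/4}$, the factor $e^{-\zeta_j^2\|u\|^2/2}$ in (14) is at most $e^{-c\sqrt n}$. Otherwise, (13) shows that for $L$ large the inequalities defining $\mathcal C$ hold with the rounded parameters. Combining (11), (12) and (14),
$$I(\hat s)\le n^C\sum_{\pi\in\Pi_n}\int_{\mathcal O}\big(e^{-c\sqrt n}+\mathbf 1_{\mathcal C}\big)\,g_\pi(\theta)\,d\theta.$$

For fixed $\pi$, change variables to $(\xi,\eta)=(\xi_0+\mu h,\eta_0+\nu u)$. Then $g_\pi(\theta)\,d\theta$ becomes $\mathbb P_\pi$, and each $\theta\in\mathcal O$ is the solution of (9) for its image. Since this solution is unique, distinct patterns have disjoint images. Summing over $\hat s$ completes the proof. □

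#### Analysis of the strongly convex problems

From now on, $L$ is the constant of Lemma 4.

**Lemma 5** *There is $c_1>0$ such that $\mathbb P_\pi(\mathcal C)\le e^{-cn}$ whenever $\pi\in\Pi$ and $\min(\mu,\nu)<c_1$.*

**Proof:** We use two tools.

*Concentration.* Let $f$ be a locally Lipschitz function of a standard Gaussian vector $g\in\mathbb R^{n+p}$, with $\|\nabla f(g)\|\le C(\sqrt n+\|g\|)$. Then, for every constant $t>0$,
$$\mathbb P(|f-\mathbb Ef|>tn)\le e^{-cn}.\tag{15}$$
Indeed, composing $f$ with the projection onto the ball of radius $2\sqrt{n+p}$ gives a $C\sqrt n$-Lipschitz function. It equals $f$ with probability at least $1-e^{-cn}$, and its mean differs from $\mathbb Ef$ by $o(1)$.

*Reduction to one coordinate.* Fix $i\notin\mathcal A$. Since $\|M_i\|\le1$, we can write $\eta=wM_i+\eta^{(i)}$, where $w\sim\mathcal N(0,b^2)$ and $\eta^{(i)}\sim\mathcal N(0,b^2(Id-M_iM_i'))$ are independent. Let $\mathcal F_i$ be generated by $\eta^{(i)}$ and $\xi_{-i}:=(\xi_l)_{l\ne i}$.

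Maximize $\mathcal L$ over $u$ and minimize it over the coordinates $h_l$ with $l\ne i$. This shows that $h_i$ minimizes
$$x\mapsto\psi(x-w)+\frac\mu2x^2+|x|-\xi_ix,$$
where $\psi$ is $\mathcal F_i$-measurable. The function $\psi$ is a Moreau envelope restricted to a line, so it is convex and $C^1$. Hence $h_i$ is nondecreasing in $\xi_i$, and
$$\psi'(h_i-w)+\mu h_i+v_i=\xi_i,\qquad|v_i|\le1.\tag{16}$$

*Step 1: a lower bound on $\mathbb E\,\xi'h$.* We show that
$$\mathbb E\,\xi'h\ge c_2n\tag{17}$$
uniformly over $a\in[1/(2L),L]$, $b\in[1/L,L]$, $\mu\in(0,L+1]$ and $\nu>0$.

Let $S:=\mathcal A\cup\mathrm{supp}(h)$. By (9), the divergence of $\xi\mapsto h$ is almost everywhere equal to
$$\mathrm{tr}\Big[\big(\mu Id+M_S'M_S/(\lambda+\nu)\big)^{-1}\Big]\ge\frac{|S|-n}\mu.$$
Gaussian integration by parts gives $\mathbb E\,\xi'h\ge a^2(\mathbb E|S|-n)/\mu$. This proves (17) if $\mathbb E|S|\ge n+\alpha n/2$.

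Otherwise, the variables $q_i:=\mathbb P(h_i=0\mid\mathcal F_i)$ satisfy $\sum_{i\notin\mathcal A}\mathbb Eq_i=p-\mathbb E|S|\ge\alpha n/2$. Since $p\le n/\alpha$, it follows that
$$\sum_{i\notin\mathcal A}\mathbb P(q_i\ge\alpha^2/4)\ge\alpha n/4.\tag{18}$$
Choose a constant $K$ with $\mathbb P(\max(|w|,|\xi_i|)>K)\le\alpha^2/8$. By (16), $h_i=0$ implies $|\psi'(-w)|\le|\xi_i|+1$. So, when $q_i\ge\alpha^2/4$, the interval
$$[x_1,x_2]:=\{x\in[-K,K]:|\psi'(x)|\le K+1\}$$
contains $-w$ with conditional probability at least $\alpha^2/8$. Thus $x_2-x_1\ge c$.

Let $K':=K+2+2(L+1)K$ and suppose $|w|\le K$. By (16), $\xi_i>K'$ forces $h_i-w\ge x_2$, and $\xi_i<-K'$ forces $h_i-w\le x_1$. Now
$$\mathbb E(\xi_ih_i\mid\mathcal F_i)=\mathbb E\Big(\xi_i\mathbf 1_{\xi_i>0}\big[h_i(\xi_i,w)-h_i(-\xi_i,w)\big]\ \Big|\ \mathcal F_i\Big).$$
The integrand is always nonnegative, and the conditional expectation is at least $c$ when $q_i\ge\alpha^2/4$. Together with (18), this proves (17).

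*Step 2: $\nu$ cannot be small.* Put $\gamma:=\min(1,c_2/(8L^2))$. Let $V(\xi,\eta)$ and $h^\circ(\xi,\eta)$ be the saddle value and the solution when $(\mu,\nu)$ is replaced by $(\mu+\gamma,\nu+\gamma)$. Since $\nabla_\xi V=-h^\circ$,
$$\Delta V:=V(\xi/2,\eta)-V(\xi,\eta)=\int_{1/2}^1\xi'h^\circ(t\xi,\eta)\,dt.$$
By (17), $\mathbb E\,\Delta V\ge c_2n/2$. The regularized saddle point is $1/\gamma$-Lipschitz, so (15) applies. It gives $\Delta V\ge c_2n/4$ with probability at least $1-e^{-cn}$.

Using the original saddle point $(h,u)$ as a test point, we get
$$V(\xi,\eta)\ge\mathcal L(h,u)-\frac\gamma2\|u\|^2,\qquad V(\xi/2,\eta)\le\mathcal L(h,u)+\frac12\xi'h+\frac\gamma2\|h\|^2.$$
On $\mathcal C\cap\{\Delta V\ge c_2n/4\}$ we therefore have
$$Ln(\nu+n^{-1/4})\ge\xi'h\ge2\Delta V-2\gamma L^2n\ge c_2n/4.$$
This is impossible if $\nu<c_3:=c_2/(8L)$, which proves the lemma in that case.

*Step 3: $\mu$ cannot be small.* Assume $\nu\ge c_3$ and $\mu<\gamma$, where $\gamma\le1$ is now a new constant, chosen below. Let $(h^\circ,u^\circ)$ solve (9) with $\mu$ replaced by $\gamma$. The pair $(h,u)$ solves the same system with data $(\xi+(\gamma-\mu)h,\eta)$. So (10) gives
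$$\gamma\|h-h^\circ\|^2+c_3\|u-u^\circ\|^2\le\gamma\|h\|\,\|h-h^\circ\|.$$
On $\mathcal C$, this implies
$$\|h^\circ\|^2\le4L^2n,\qquad\eta'u^\circ\le Ln(\gamma+n^{-1/4})+L^2n\sqrt{\gamma/c_3}.\tag{19}$$
If $\mathbb E\|h^\circ\|^2\ge5L^2n$, then (15) gives $\mathbb P_\pi(\mathcal C)\le e^{-cn}$. Assume the contrary. We show that $\mathbb E\,\eta'u^\circ\ge c_4n$ for all small $\gamma$, with $c_4$ independent of $\gamma$.

At least $\alpha n/2$ indices $i\notin\mathcal A$ satisfy $\mathbb E(h_i^\circ)^2\le10L^2/\alpha$. For such an index, the event
$$\mathcal B_i:=\big\{\mathbb E\big((h_i^\circ)^2\mid\mathcal F_i\big)\le20L^2/\alpha\big\}$$
has probability at least $1/2$. We have $\mathbb P(\xi_i\ge5,|w|\le1)\ge c$. Hence, on $\mathcal B_i$, some pair $(\xi_i,w)$ with $\xi_i\ge5$ and $|w|\le1$ gives $|h_i^\circ|\le K$, for a constant $K$ independent of $\gamma$.

Take $\gamma\le1/K$. Equation (16), applied to $h^\circ$ at this pair, gives $\psi'(K+1)\ge3$. Symmetrically, $\psi'(-K-1)\le-3$. Using (16) again, on $\mathcal B_i\cap\{|\xi_i|<1\}$ we obtain
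$$w\ge K+2\ \Rightarrow\ h_i^\circ\ge1,\qquad w\le-K-2\ \Rightarrow\ h_i^\circ\le-1.$$
So both $\mathbb P(h_i^\circ\ge1\mid\xi)$ and $\mathbb P(h_i^\circ\le-1\mid\xi)$ are at least $c\,\mathbf 1_{|\xi_i|<1}\,\mathbb P(\mathcal B_i\mid\xi_{-i})$. By Jensen's inequality, their product has mean at least $c$.

Let $(\tilde h,\tilde u)$ be the analogue of $(h^\circ,u^\circ)$ for the same $\xi$ and an independent copy $\tilde\eta$ of $\eta$. If $h_i^\circ\ge1$ and $\tilde h_i\le-1$, then $\Delta v_i\Delta h_i\ge4$. Hence (10) gives
$$2\,\mathbb E\,\eta'u^\circ=\mathbb E\,(\eta-\tilde\eta)'(u^\circ-\tilde u)\ge4\sum_{i\notin\mathcal A}\mathbb P(h_i^\circ\ge1,\ \tilde h_i\le-1)\ge2c_4n.$$
Now fix $\gamma$ so small that the second bound in (19) is at most $c_4n/2$. Then (15) gives $\mathbb P_\pi(\mathcal C)\le e^{-cn}$. The lemma follows with $c_1:=\min(c_3,\gamma)$. □

**Lemma 6** *Let $\pi\in\Pi$ with $\min(\mu,\nu)\ge c_1$. Fix $\mathcal A$, and let $s_{\mathcal A}$ be uniform on $\{-1,1\}^{\mathcal A}$ and independent of $(\xi,\eta)$. Then the solution of (9) satisfies $\mathbb P(\|h\|_\infty>t)\le2pe^{-ct^2}$ for all $t>0$.*

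**Proof:** Moving $s$ to the right-hand side of (9) shows that $h=\mathcal H(\xi-s,\eta)$, where $\mathcal H$ is the solution map for the even penalty $\|h_{\overline{\mathcal A}}\|_1$. This map does not depend on $s_{\mathcal A}$. It is odd and, by (10), $1/c_1$-Lipschitz. Since $(\xi-s,\eta)$ has a symmetric law, $\mathbb Eh=0$.

By Gaussian concentration and a union bound, it now suffices to write $(\xi-s,\eta)$ as a $C$-Lipschitz image of a standard Gaussian vector. Its coordinates are independent, and only those indexed by $\mathcal A$ are not Gaussian.

Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $r:=1/a\le L$. For $i\in\mathcal A$, the variable $(\xi_i-s_i)/a$ has density $f_r(x)=(\varphi(x-r)+\varphi(x+r))/2$. Let $F_r$ be its distribution function. The map $F_r^{-1}\circ\Phi$ sends $\mathcal N(0,1)$ to this law. At the preimage of $x$, its derivative is $\varphi(\Phi^{-1}(F_r(x)))/f_r(x)$.

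For $x\le-r$ we have $F_r(x)\le\Phi(x+r)\le1/2$, so this ratio is at most $2$. The same holds for $x\ge r$ by symmetry. For $|x|\le r$, the ratio is at most $2\varphi(0)/\varphi(r)\le2e^{L^2/2}$. □

#### Proof of Theorem 1

**Upper bound:** On $\mathcal R(s,\tau)$, the estimator $\hat\beta(0)$ of any admissible signal has sign $s$ on $\mathcal A$. The vector $u$ in (5) then satisfies $X'u\in\partial\|\cdot\|_1(s)$. So $s$ solves basis pursuit for $Y=Xs$, and by uniqueness $s$ is identifiable.

**Lower bound:** There is nothing to prove if $k>n-d$. Let $k\le n-d$ and $s=U_k$. Fix $\lambda\in[0,\Lambda]$ and average Lemma 4 over $s$.

Take first $E=\{\|h\|_\infty>t\}$. We bound each term of the sum by Lemma 5 or Lemma 6, and use $\omega(\lambda)\le n$ on $\Omega(s)$. This gives
$$\mathbb P\big(\Omega(s),\ \|h(\lambda)\|_\infty>t\big)\le n^C\big(e^{-c\sqrt n}+e^{-ct^2}\big).\tag{20}$$
Taking $E=\mathbb R^p$ gives
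$$\mathbb E\big[\mathbf 1_{\Omega(s)}\,\omega(\lambda)^{-2}\big]\le n^C.\tag{21}$$

We now make (20) uniform in $\lambda$. On $\Omega(s)$, the path $\lambda\mapsto h(\lambda)$ is continuous on $[0,\Lambda]$. Indeed, $(h,u)$ is bounded, the conditions (5) are closed, and the solution is unique.

For $\lambda>0$, each sign pattern occupies an interval, since the conditions (5) for a given pattern are linear in $(h,\lambda u,\lambda)$. On such an interval $X_S'X_Sh_S=X_S'\varepsilon-\lambda\hat s_S$. As $\hat s_S=X_S'u$, the derivative of the path satisfies
$$\|\dot h(\lambda)\|=\|(X_S'X_S)^{-1}X_S'u\|\le C\sqrt n/\omega(\lambda).$$
By (21), Fubini's theorem and Markov's inequality, there is $C_1$ such that $\int_0^\Lambda\|\dot h\|^2d\lambda\le n^{C_1}$ on $\Omega(s)$, outside an event of probability $n^{-4}$. The Cauchy–Schwarz inequality then gives $\|h(\lambda)-h(\lambda')\|\le1$ whenever $|\lambda-\lambda'|\le n^{-C_1}$.

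Apply (20) with $t=\tau-1$ on a grid of mesh $n^{-C_1}$. For $C_0$ large enough,
$$\mathbb P\Big(\Omega(s),\ \sup_{\lambda\in[0,\Lambda]}\|h(\lambda)\|_\infty>\tau\Big)\le2n^{-4}.$$
By Lemma 3, $\mathcal R(s,\tau)$ holds on the rest of $\Omega(s)$. With Lemma 2, we obtain
$$\mathbb P\big(s^+\text{ is identifiable and }\mathcal R(s,\tau)\text{ fails}\big)\le n^{-3}.$$
The conditional probability of this event given $X$ is at least $p^X_{\rm Idtf}(k+d)-p^X_{\rm Rec}(k,\tau)$. By Markov's inequality, it exceeds $1/n$ with probability at most $n^{-2}$. A union bound over the at most $n$ values of $k$ gives the lower bound.

**Constrained estimators:** On the event just constructed, the residual of any admissible signal is $\varepsilon-Xh(\lambda)=\lambda u(\lambda)$. Its squared norm is continuous in $\lambda$ and vanishes at $\lambda=0$. By Lemma 3, it is at least $cn$ at $\lambda=1$. So each $R\le cn$ is the squared residual norm for some $\lambda\in[0,1]$, and then $\hat\beta_R=\hat\beta(\lambda)$. □

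#### Proof of Theorem 2

**Rate:** By Lemma 1(a), the columns of $X$ have norm at most $C$. Reveal $k-1$ randomly chosen nonzero components of $\beta^*$ and the sign of the remaining one. Its position is uniform among $p-k+1\ge\alpha n$ candidates. The corresponding laws of $Y$ have pairwise Kullback–Leibler divergences at most $Ct^2$. By Fano's inequality, the error probability is at least $1-(Ct^2+\log2)/\log(\alpha n)$, which is at least $1/2$.

**Perturbation:** Apply Lemma 1 with $M=0$, $\delta=1$, $\alpha=1/3$ and $z_0=0$. It provides an $(n-1)\times(2n-1)$ matrix $Z$ such that $\|x\|_1\ge c\sqrt n\|x\|$ on $\ker(Z)$. Scale $Z$ so that its columns have norm at most $1/2$, and let $\theta:=K/\sqrt n$.

Let $X$ have the columns $(Z_i,0)$ for $i\le2n-2$, followed by the two columns $(\pm\theta Z_{2n-1},1/2)$. A nonzero vector of $\ker(X)$ has the form $(z,y,-y)$, where $x:=(z,2\theta y)\in\ker(Z)\setminus\{0\}$. For every $s$ with at most $2k$ nonzero components,
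$$J_s(z,y,-y)\ge\|z\|_1-2\sqrt{2k}\,\|z\|-2|y|\ge\big(c\sqrt n-1-2\sqrt{2k}-1/\theta\big)\|x\|>0,$$
provided $K$ is large and $c_*$ is small. By compactness of the unit sphere, these finitely many conditions are open in $X$. An arbitrarily small modification therefore puts $X$ in general position and preserves them.

The last two columns are at distance at most $2\theta$. With probability at least $c$, exactly one of them belongs to the support of $U_k$. Exchanging these two coordinates moves $X\beta^*$ by at most $2\theta t\le1$. The two laws of $Y$ are then within $1/2$ in total variation, so every estimator has average error at least $1/4$ on such a pair.

**Random signs:** Take $\alpha=1/2$. For $i\le k$, let $M_i$ be the $i$-th canonical vector. Let $M_p:=k^{-1/2}\sum_{i\le k}M_i$, and let the other columns vanish. Put $s_i:=\mathbf 1_{i\le k}$.

Choose $c_*$ so that $\sqrt{2k}\le\kappa\sqrt n/2$. By Lemma 1(c), on $\Omega_0$ all vectors with at most $2k$ nonzero components are identifiable, and (6) holds. Thus $\Omega(s)=\Omega_0$.

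For any vector $x$, write $\bar x:=k^{-1/2}\sum_{i\le k}x_i$. The system (9) implies
$$\sqrt k+\mu\bar h-\bar u=\bar\xi,\qquad v_p+\mu h_p-\bar u=\xi_p,\qquad\bar h+h_p+(\lambda+\nu)\bar u=\bar\eta.$$
Eliminating $\bar u$ and $\bar h$ gives $\sqrt k\le C(1+|h_p|+|\bar\xi|+|\xi_p|+|\bar\eta|)$. Hence $\mathbb P_\pi(|h_p|<c\sqrt n)\le e^{-cn}$ for all $\pi\in\Pi$. By Lemma 4, $|h_p(\lambda)|\ge c\sqrt n$ on $\Omega_0$, outside an event of probability $e^{-c\sqrt n}$.

Suppose that some threshold recovers the sign of $ts$, with $t\le n$. Then $\hat\beta(\lambda)$ is positive on $\mathcal A$, so $\hat\beta(\lambda)+(n-t)s$ satisfies (5) for the signal $ns$. Thus $\hat\beta(\lambda)=ts+h(\lambda)$, and recovery requires $t+h_i(\lambda)>|h_p(\lambda)|$ for all $i\le k$. Lemma 3 gives $\min_{i\le k}|h_i(\lambda)|\le C$. Therefore $t\ge c\sqrt n-C$. □

#### Proof of Theorem 3

Fix a design $X$ that satisfies Theorem 1 and Lemma 1(b). Fix a sign vector $s$ with $|\mathcal A|\le n-d$. We consider two events that depend neither on $\lambda$ nor on the magnitudes of $\beta^*$.

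The first event is that $\|(P_T-P_{\mathcal A})\varepsilon\|^2<12\,|T\setminus\mathcal A|\log p$ for all $T\supsetneq\mathcal A$. Since $\mathbb Ee^{\chi_j^2/4}=2^{j/2}$, it fails with probability at most $\sum_{j\ge1}p^j2^{j/2}p^{-3j}\le2p^{-2}$.

The second event is that the least squares estimator $\hat\beta^{\rm ols}$ on $\mathcal A$ satisfies $\|\hat\beta^{\rm ols}-\beta_{\mathcal A}^*\|_\infty\le3\sqrt{\log p}/\kappa$. Each of its coordinates has variance at most $\kappa^{-2}$, so this event fails with probability at most $2p^{-3}$.

Assume that both events and $\mathcal R(s,\tau)$ hold, and take $2C_0\ge7/\kappa$. The sets $T(t)$ are nested and $T(\tau)=\mathcal A$. By the first event, every $T\supsetneq\mathcal A$ has a larger criterion (4) than $\mathcal A$. For $T\subsetneq\mathcal A$, Lemma 1(b) and the second event give
$$\|Y-P_TY\|^2-\|Y-P_{\mathcal A}Y\|^2\ge\kappa^2\sum_{i\in\mathcal A\setminus T}(\hat\beta_i^{\rm ols})^2\ge16\,|\mathcal A\setminus T|\log p.$$
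So these sets also have a larger criterion. Hence $T(\hat\tau(\lambda))=\mathcal A$, and the signs are correct by (3). The two additional events fail with total probability less than $1/n$. □
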